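# CDMA with Isotropic Random Signatures: A Fourth-Moment Criterion for the Guo–Verdú Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming independent chips, Guo and Verdú predicted the spectral efficiency of large CDMA systems and their decoupling into scalar Gaussian channels. This paper determines how far that assumption can be relaxed for optimal detection on the real-valued channel. Users draw unit-norm signatures independently from an isotropic distribution in dimension $L$, and the chips of a signature may be arbitrarily dependent. Let $\kappa$ be $L$ times the fourth moment of the crosscorrelation of two signatures.

If $\kappa\to0$, the predicted spectral efficiency under joint decoding is exact for every finite-variance input, every SNR distribution with finite mean and every load. The individually optimal detector then decouples, except possibly at phase transitions. The condition cannot be weakened. Equal-power Gaussian inputs fall short of the prediction by at least an explicit constant times $\kappa$, up to $O(1/L)$. If $\kappa$ does not vanish, decoupling fails at low SNR for every bounded constellation with equal powers. In particular, a finite pool of signatures can reproduce the predictions if and only if its size grows faster than $L$.

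## I. Introduction

Suppose that each of $K$ users picks a signature at random in an $L$-dimensional space, and that the receiver observes the sum of the modulated signatures in Gaussian noise. Extending Tanaka's work [2], Guo and Verdú [1] used the replica method to describe this channel as $K/L\to\beta$. In their description each user sees a scalar Gaussian channel whose signal-to-noise ratio (SNR) is reduced by a common factor $\eta$, the multiuser efficiency. The same factor determines the spectral efficiencies of joint and separate decoding.

### A. How Random Must the Spreading Be?

The calculation in [1] factorizes over the $L$ dimensions because the chips are independent. A signature taken from a code or a stored pool has strongly dependent chips, although different users can still choose independently. We ask which such ensembles obey the predictions.

For isotropic unit-norm signatures, the answer depends on one number, $\kappa=L\,\mathsf E(s\cdot s')^4$, where $s$ and $s'$ are independent signatures. Isotropy fixes the mean total interference that a user receives. The condition $\kappa\to0$ says that a vanishing part of this total comes from individually strong interferers. We show that this condition is necessary and sufficient for the predictions on optimal detection and decoding, and we give a lower bound on the loss when it fails. The mismatched detectors also treated in [1] are not considered.

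### B. Eigenvalues vs. Posteriors

For independent chips the spectral efficiency formula is now a theorem. Early results used sparse spreading [4], [5] and interpolation [6], and Korada and Montanari [7] proved insensitivity to the chip distribution. Reeves and Pfister [8] and Barbier, Macris, Dia and Krzakala [9] proved the formula for Gaussian chips under conditions on the input. Barbier et al. [10] covered independent chips and inputs with finite third moments.

Beyond independent chips, replica formulas have been proved for certain matrix products with an independent-entry factor [11] and for rotationally invariant matrices at high temperature [12]. Universality over much less random matrices is known for regularized least squares [13].

More is known about eigenvalues, which determine the spectral efficiency for Gaussian inputs [3]. Independent isotropic signatures obey the Marchenko–Pastur law whenever all bounded quadratic forms $s^\top As$ concentrate [14], [15]. Codes of dual distance at least five obey it as well [16]. Concentration of quadratic forms is not necessary for this law [15].

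Our proof assumes neither independent chips, nor rotational invariance, nor concentration of quadratic forms. It shows that, in our model, an ensemble with the Marchenko–Pastur spectrum also has the predicted spectral efficiency for every non-Gaussian input. This includes loads at which the fixed-point equation for $\eta$ has several solutions.

The proof uses neither replicas nor the known formula for independent chips. It has three steps.

1. The log-likelihood of a new user is shown to be asymptotically quadratic, with a possibly random curvature. The viewpoint is Le Cam's [17], recently applied to cavity arguments in [18], [19]. Our estimate of the third derivative is related to the covariance equation of Eldan's stochastic localization [20].
2. The curvature is compared with a deterministic Fisher information matrix. This uses a covering argument of the kind found in mean-field theory [21].
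3. The resulting inequalities are integrated by a comparison argument, in the spirit of Mourrat's Hamilton–Jacobi approach [22]. Here the space variable is the full $L\times L$ noise covariance.

Section II gives the model and the results. Section III collects facts about the entropy of the interference. Section IV proves sufficiency, Section V proves the converses, and Section VI concludes.

## II. Model and Summary of Results

### A. System Model

An *isotropic ensemble* is a sequence of distributions of a vector $s\in\mathbb R^L$ satisfying
$$|s|=1,\qquad \mathsf E\,ss^\top=I/L. \tag{1}$$
With $s'$ an independent copy of $s$, put
$$\kappa=\kappa_L=L\,\mathsf E(s\cdot s')^4 .$$
Since $\mathsf E(s\cdot s')^2=1/L$, we have $1/L\le\kappa\le1$. By the Cauchy–Schwarz inequality,
$$\mathsf E|s\cdot s'|^3\le\sqrt\kappa/L. \tag{2}$$

The channel is
$$Y=\sum_{k=1}^K\sqrt{\mathsf{snr}_k}\,X_ks_k+N,\qquad N\sim\mathcal N(0,I).$$
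The signatures $s_k$ are i.i.d. from the ensemble. The symbols are i.i.d. with law $P_X$, of zero mean and unit variance. The SNRs are i.i.d. with law $P_{\mathsf{snr}}$, of finite positive mean. All these variables are independent, and $P_X$, $P_{\mathsf{snr}}$ do not depend on $L$. The receiver knows the state $S=(s_k,\mathsf{snr}_k)_{k\le K}$.

Information is measured in nats and averaged over $S$. The large-system limit is $L\to\infty$ with $K/L\to\beta\in(0,\infty)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor.

The reference single-user channel is
$$Z=\sqrt{\mathsf{snr}}\,X+N_0/\sqrt\eta,\qquad N_0\sim\mathcal N(0,1). \tag{3}$$
Let $\Phi(\eta)=I(X;Z\,|\,\mathsf{snr})$. The spectral efficiency predicted in [1] is
$$\mathsf C_{\rm joint}(\beta)=\min_{\eta>0}\Big\{\beta\Phi(\eta)+\tfrac12(\eta-1-\log\eta)\Big\}. \tag{4}$$
By the I-MMSE relation [23], $2\Phi'(\eta)=\mathsf E[\mathsf{snr}\cdot\mathsf{mmse}(\eta\,\mathsf{snr})]$. Thus $\Phi$ is increasing and strictly concave. Every minimizer in (4) lies in $(0,1]$ and satisfies
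$$\eta^{-1}=1+2\beta\Phi'(\eta). \tag{5}$$
Distinct minimizers give distinct supporting slopes of the concave function $\mathsf C_{\rm joint}$. The minimizer is therefore unique except at countably many loads, the phase transitions.

Let $\hat X_k=\mathsf E[X_k|Y,S]$ be the individually optimal soft output. Let $\tilde X_k$ be a sample from the posterior of $X_k$, called the retrochannel output in [1]. Define $\hat X$ and $\tilde X$ likewise for (3).

We say that the system *decouples with efficiency $\eta$* if the bounded-Lipschitz distance between the following two laws tends to zero in probability:

- the conditional law of $(X_k,\tilde X_k,\hat X_k)$ given $S$;
- the law of $(X,\tilde X,\hat X)$ in (3) with $\mathsf{snr}=\mathsf{snr}_k$.

By symmetry the choice of $k$ is immaterial.

### B. Main Results

**Theorem 1.** *Let the ensemble be isotropic with $\kappa_L\to0$. For every $P_X$, $P_{\mathsf{snr}}$ and $\beta$ as above,*
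$$\frac1L I(X_1,\dots,X_K;Y|S)\to\mathsf C_{\rm joint}(\beta). \tag{6}$$
*If the minimizer $\eta$ in (4) is unique, then the system decouples with efficiency $\eta$, and both $I(X_k;Y|S)$ and $I(X_k;\hat X_k|S)$ converge to $\Phi(\eta)$.*

In the latter case separate decoding achieves $\beta\Phi(\eta)$ and loses $\frac12(\eta-1-\log\eta)$, as predicted in [1]. The next two results show that the hypothesis on $\kappa$ cannot be weakened.

**Theorem 2.** *Let the inputs be Gaussian with common SNR $a>0$, and let $\beta=K/L$. Every distribution satisfying (1) obeys*
$$\frac1L I(X_1,\dots,X_K;Y|S)\le \mathsf C_{\rm joint}(\beta)-\frac{\beta^2}{8}\left(\frac{a}{(1+a)(1+\beta a)}\right)^4\kappa+O(1/L).$$
*The implied constant depends only on $a$ and an upper bound on $\beta$.*

**Theorem 3.** *Let the ensemble be isotropic with $\limsup\kappa_L>0$. For every bounded input and every load, there is $a_0>0$ such that the system does not decouple, with any efficiency, at any common SNR $a\in(0,a_0)$.*

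**Corollary 1.** *For an isotropic ensemble the following are equivalent.*

1. $\kappa_L\to0$.
2. *Formula (6) holds for all $P_X$, $P_{\mathsf{snr}}$ and $\beta$.*
3. *Formula (6) holds for Gaussian inputs at one load and one common SNR.*
4. *The system decouples with efficiency $\eta$ whenever $\eta$ is the unique minimizer in (4).*
5. *For one bounded input and one load, the system decouples at all sufficiently small common SNRs.*

*Proof.* Theorem 1 gives $1\Rightarrow2$ and $1\Rightarrow4$, and $2\Rightarrow3$ is trivial. If $|X|\le B$ and the common SNR is $a$, then $\Phi''\ge-a^2B^4/2$. For small $a$ the objective in (4) is then strictly convex on $(0,1]$, so $4\Rightarrow5$. Theorems 2 and 3 give $3\Rightarrow1$ and $5\Rightarrow1$. ∎

Condition 3 holds if the expected spectrum of $\sum_ks_ks_k^\top$ converges to the Marchenko–Pastur law at one load [3]. That spectral property therefore implies all five statements.

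### C. Specific Ensembles

*1) Codes.* For chips $\pm1/\sqrt L$ that are unbiased and four-wise independent, $\kappa=(3L-2)/L^2$. Theorem 1 thus applies to uniformly drawn words of any binary linear code of dual distance at least five. An example is the dual of the double-error-correcting BCH code, which has $(L+1)^2$ words. Three-wise independence is not enough: Walsh sequences with a random overall sign have $\kappa=1$.

*2) Pools.* A distribution supported on $n$ vectors has $\kappa\ge L\,\mathsf P(s=s')\ge L/n$. By Theorem 2, a pool of size $O(L)$ incurs a nonvanishing loss. Conversely, the uniform distribution on $r$ independent random orthonormal bases satisfies (1), and its expected $\kappa$ is at most $1/r+3/L$. Suitable pools of size $rL$ therefore suffice, however slowly $r\to\infty$.

*3) Sparse spreading.* Place $d$ independent unbiased chips $\pm1/\sqrt d$ on a uniformly random $d$-subset of positions. Then $d^{-2}\le\kappa\le d^{-2}+3/L$. The conditions of Corollary 1 hold exactly when $d\to\infty$; compare [4], [5], [7].

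*4) Windows.* Place those chips in a cyclic window at a uniformly random position instead. Then $\kappa\le6/d$. If $d\to\infty$ with $d=o(L)$, Theorem 1 applies although quadratic forms do not concentrate. Indeed, the energy in the first half of the chips is asymptotically $0$ or $1$ with equal probability.

## III. Entropy of the Interference

### A. Basic Identities

It is convenient to allow slightly more general signals. Each user has a type $\tau$, known to the receiver, and sends $U$ with conditional law $\nu_\tau$. The pairs $(U_i,\tau_i)$ are i.i.d., with $\mathsf E[U|\tau]=0$ and $\mathsf EU^2<\infty$. In Section II, $\tau=\mathsf{snr}$ and $U=\sqrt{\mathsf{snr}}\,X$.

The function $\Phi(j)=I(U;\sqrt jU+N_0|\tau)$ is concave and nondecreasing. It vanishes at zero and has slope at most $\lambda=\mathsf EU^2/2$.

For $k\ge0$ and a deterministic matrix $T\succ0$, put
$$W=\sum_{i\le k}U_is_i+T^{1/2}N,\qquad H_k(T)=h(W|S_k)-\frac L2\log(2\pi e),$$
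where $S_k=(s_i,\tau_i)_{i\le k}$. Then $H_0(T)=\frac12\log\det T$, and $H_K(I)$ is the mutual information in (6).

Let $(s,U,\tau)$ describe an additional independent user. The increment
$$\Delta_k(T)=H_{k+1}(T)-H_k(T)=I(U;W+Us\,|\,S_k,s,\tau)$$
is nonincreasing in $k$ and in $T$, by data processing. For $T\succeq I$ it lies in $[0,\Phi(1)]$.

Write $e^{-\psi}$ for the density of $W$ given $S_k$. Let $\xi=T^{-1/2}N$, and let $\langle\cdot\rangle$ denote conditional expectation given $(W,S_k,s)$. Bayes' formula gives
$$e^{\psi(W)-\psi(W-v)}=\big\langle e^{v\cdot\xi-v^\top T^{-1}v/2}\big\rangle. \tag{7}$$
Differentiating in $v$, we obtain
$$m:=\nabla\psi(W)=\langle\xi\rangle,\qquad J:=\nabla^2\psi(W)=T^{-1}-\langle\xi\xi^\top\rangle+mm^\top. \tag{8}$$
Higher derivatives are, up to sign, conditional cumulants of $\xi$. In particular $\nabla^2\psi\preceq T^{-1}$ everywhere, so for $T\succeq I$,
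$$\psi(w+v)\le\psi(w)+v\cdot\nabla\psi(w)+|v|^2/2. \tag{9}$$

The Fisher information matrix $\bar J_k(T)=\mathsf EJ=\mathsf E\,mm^\top$ satisfies $0\preceq\bar J_k(T)\preceq T^{-1}$. It is nonincreasing in $T$, because adding independent noise replaces $m$ by a conditional expectation of $m$. De Bruijn's identity [24] states that
$$\nabla_TH_k(T)=\tfrac12\bar J_k(T). \tag{10}$$
We put $j_k(t)=\operatorname{tr}\bar J_k(tI)/L$.

### B. An Integrated Bound on Third Derivatives

For $T\succeq I$, let $M=2I-J\succeq I$ and $\Gamma_i=M^{-1/2}(\partial_iJ)M^{-1/2}$. Here $\partial_i$ is the derivative in the $i$th coordinate of $w$. Define
$$D_k(T)=\frac1L\,\mathsf E\Big[\|J\|^2+\sum_{i=1}^L\|\Gamma_i\|^2\Big].$$

**Lemma 1.** *For $T\succeq I$, we have $\int_0^\infty D_k(T+xI)\,dx\le3$.*

*Proof.* Along $T+xI$ the density solves the heat equation. Hence
$$\partial_x\psi=\tfrac12\sum_i\big(\partial_i^2\psi-(\partial_i\psi)^2\big),\qquad \partial_xJ=\sum_i\big(\tfrac12\partial_i^2J-\partial_i\psi\,\partial_iJ\big)-J^2 .$$
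Take $f(J)=2\log\det(2I-J)-\operatorname{tr}J$. By the chain rule,
$$\frac d{dx}\mathsf Ef(J)=\mathsf E\sum_i\big(\partial_i^2f(J)-\partial_i\psi\,\partial_if(J)\big)-\mathsf E\Big[\tfrac12\sum_if''[\partial_iJ,\partial_iJ]+f'[J^2]\Big].$$
The first expectation vanishes on integration by parts. These operations are justified because $M\succeq I$ and conditional cumulants of a Gaussian vector have moments of all orders, locally uniformly in $x$. Thus
$$\frac d{dx}\mathsf Ef(J)=\mathsf E\Big[\sum_i\|\Gamma_i\|^2+2\operatorname{tr}(M^{-1}J^2)+\|J\|^2\Big]\ge L\,D_k(T+xI).$$
On the other hand, $M\succeq I$ and Jensen's inequality give $-L\le\mathsf Ef(J)\le2L\log2$. Integrating proves the lemma. ∎

Call $(k,T)$ *typical* if $T\succeq I$ and $D_k(T)\le\kappa^{-1/20}$. For every $k$ and $T\succeq I$, Lemma 1 gives
$$\operatorname{Leb}\{x\ge0:(k,T+xI)\text{ is not typical}\}\le3\kappa^{1/20}. \tag{11}$$

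## IV. Proof of Theorem 1

Throughout this section $\kappa\to0$, and $k\le\bar\beta L$ for an arbitrary fixed $\bar\beta$. The lemmas concern arbitrary sequences of typical pairs. Their error terms are therefore uniform over such pairs.

### A. The Channel Seen by a New User

Let
$$V=s\cdot m,\qquad G=s^\top Js,\qquad \Lambda_y=e^{\psi(W)-\psi(W-ys)}.$$
The variable $\Lambda_y$ is the likelihood ratio of $W+ys$ with respect to $W$. Given $s$, the variable $s\cdot\xi$ is centered Gaussian with variance at most one. By (7) and Jensen's inequality,
$$\mathsf E[\Lambda_y|S_k,s]=1,\qquad \mathsf E\Lambda_y^2\le e^{y^2},\qquad \mathsf Ee^{yV}\le e^{y^2/2}. \tag{12}$$
For the same reason $V$, $G$ and $\nabla^3\psi(W)[s,s,s]$ have uniformly bounded moments of every order.

**Lemma 2.** *Along typical pairs, in probability and uniformly for $y$ in bounded sets,*
$$\log\Lambda_y=yV-y^2G/2+o(1),\qquad s^\top\nabla^2\psi(W+ys)s=G+o(1).$$

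*Proof.* Put $\theta(y)=\nabla^3\psi(W+ys)[s,s,s]$, $D=D_k(T)$ and $R=\kappa^{-1/5}$. We may assume $R\ge4$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalues at most $R$.

The tensor $\Theta$ with slices $\Pi(\partial_iJ)\Pi$ is independent of $s$, and $\mathsf E\|\Theta\|^2\le R^2LD$. For fixed $\Theta$, let $\sigma(s)$ be the sign of $\Theta[s,s,s]$. Then
$$\mathsf E_s|\Theta[s,s,s]|\le\|\Theta\|\,\big\|\mathsf E_s\,\sigma(s)s^{\otimes3}\big\|\le\|\Theta\|\,(\mathsf E|s\cdot s'|^3)^{1/2}.$$
By (2), $\mathsf E|\Theta[s,s,s]|\le R\sqrt D\,\kappa^{1/4}\le\kappa^{1/40}$.

For the remainder, let $\Gamma_s=\sum_is^{(i)}\Gamma_i$, where $s^{(i)}$ are the coordinates of $s$. Since $\Pi$ commutes with $M$,
$$|\theta(0)-\Theta[s,s,s]|\le2\,\|\Gamma_s\|\;|M^{1/2}(I-\Pi)s|\;|M^{1/2}s|.$$
By isotropy, the three factors have second moments at most $D$, $4D/R$ and $2$. The middle bound uses $\mu\le4(\mu-2)^2/R$ for each eigenvalue $\mu>R$ of $M$. As $D/\sqrt R\le\kappa^{1/20}$, the product tends to zero in probability.

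Hence $\theta(0)\to0$ in probability, and in mean square by the moment bounds. By (12),
$$\mathsf E|\theta(y)|=\mathsf E\big[|\theta(0)|\Lambda_y\big]\le e^{y^2/2}\,(\mathsf E\theta(0)^2)^{1/2}.$$
So $\mathsf E\int_{-r}^r|\theta(y)|\,dy\to0$ for each $r$. Taylor's formula gives both assertions. ∎

**Lemma 3.** *Along typical pairs, suppose $(V,G)$ converges in law to $(V_\infty,G_\infty)$. Then $G_\infty\ge0$, the conditional law of $V_\infty$ given $G_\infty$ is $\mathcal N(0,G_\infty)$, and $\Delta_k(T)\to\mathsf E\Phi(G_\infty)$.*

*Proof.* For bounded Lipschitz $f$, a change of measure and Lemma 2 give
$$\mathsf E[f(G)\Lambda_y]=\mathsf Ef\big(s^\top\nabla^2\psi(W+ys)s\big)=\mathsf Ef(G)+o(1).$$
By (12) we may pass to the limit, obtaining $\mathsf E[e^{yV_\infty}|G_\infty]=e^{y^2G_\infty/2}$ for each $y$. This proves the first two assertions.

Next,
$$\Delta_k(T)=-\mathsf E\log\Xi,\qquad \Xi=\int\Lambda_{u-U}\,\nu_\tau(du).$$
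Define $\Xi_\infty$ by replacing $\Lambda_y$ with $e^{yV_\infty-y^2G_\infty/2}$, keeping $(U,\tau)$ independent. In both integrals the region $|u|>r$ contributes $\mathsf P(|U|>r)$ in expectation. Truncation and Lemma 2 therefore show that $\Xi\to\Xi_\infty$ in law.

The positive part of $\log\Xi$ is uniformly integrable because $\mathsf E\Xi=1$. For the negative part, Jensen's inequality and (9) give
$$-\log\Xi\le UV+\tfrac12\big(U^2+\mathsf E[U^2|\tau]\big),$$
and the right side is uniformly integrable. Thus $\Delta_k(T)\to-\mathsf E\log\Xi_\infty$. Writing $V_\infty=\sqrt{G_\infty}N_0$ identifies this limit as $\mathsf E\Phi(G_\infty)$. ∎

Since $(V,G)$ has bounded moments, every subsequence has a further subsequence that converges in law. Consequently, uniformly over typical pairs,
$$\Delta_k(T)=\mathsf E\Phi(G_+)+o(1)\le\Phi\big(\operatorname{tr}\bar J_k(T)/L\big)+o(1). \tag{13}$$

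### B. A Lower Bound on the Curvature

Call the signals *smooth* if $U=U^\circ+\sqrt\varepsilon N^\circ$. Here $\varepsilon>0$, $|U^\circ|\le B$, and $N^\circ$ is standard Gaussian and independent of $(U^\circ,\tau)$.

A probability measure on $[-B,B]$ convolved with $\mathcal N(0,\varepsilon)$ satisfies a logarithmic Sobolev inequality with constant at most $4\varepsilon e^{8B^2/(\pi\varepsilon)}$ [25, Theorem 1.3]. By tensorization and Herbst's argument, given $S_k$, every 1-Lipschitz function of $(U_1,\dots,U_k,N)$ is sub-Gaussian about its conditional mean. The sub-Gaussian constant depends only on $B$ and $\varepsilon$.

**Lemma 4.** *For smooth signals and fixed $\delta\in(0,1)$, along typical pairs,*
$$\mathsf E\big(s^\top\bar J_k(T+2\delta I)s-G\big)_+\le\delta/2+o(1).$$

*Proof.* Write $\bar J'=\bar J_k(T+2\delta I)$ and
$$\mathcal A=\{L\,\mathsf E[w(s)ss^\top]:0\le w\le1\}.$$
Every $A\in\mathcal A$ satisfies $0\preceq A\preceq I$. The quantity to be bounded equals
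$$\frac1L\,\mathsf E\max_{A\in\mathcal A}\operatorname{tr}A(\bar J'-J). \tag{14}$$

*Step 1: a small net.* Consider the positive operator $A\mapsto\mathsf E[(s^\top As)ss^\top]$ on symmetric matrices. Its squared eigenvalues sum to $\mathsf E(s\cdot s')^4=\kappa/L$. Put $\rho=\kappa^{1/5}$. The eigenvalues exceeding $\rho^2/L$ then correspond to a subspace $\mathcal E$ of dimension at most $\rho L$.

If $A'\perp\mathcal E$, $\|A'\|=1$ and $A\in\mathcal A$, then
$$|\operatorname{tr}AA'|\le L\,\big(\mathsf E(s^\top A's)^2\big)^{1/2}\le\rho\sqrt L.$$
Choose a maximal set $\mathcal A_0\subset\mathcal A$, containing $0$, whose projections onto $\mathcal E$ are $\rho\sqrt L$-separated. A volume comparison gives $|\mathcal A_0|\le(1+2/\rho)^{\rho L}=e^{o(L)}$. Every point of $\mathcal A$ is within $3\rho\sqrt L$ of $\mathcal A_0$. Restricting (14) to $\mathcal A_0$ therefore costs at most $3\rho(1+\sqrt{D_k(T)})=o(1)$.

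*Step 2: concentration on the net.* Put $W_A=W+\delta A\xi$. This is the interference model with noise covariance
$$T+2\delta A+\delta^2AT^{-1}A\succeq T+2\delta A.$$
Let $h_A(S_k)$ be its differential entropy for the given state. We claim that each of
$$\psi(W_A)-\mathsf E[\psi(W_A)|S_k],\qquad h_A-\mathsf Eh_A,\qquad \xi^\top A\xi-\operatorname{tr}AT^{-1} \tag{15}$$
has maximum absolute value over $\mathcal A_0$ with expectation $o(L)$.

For the first, let $\Sigma=[s_1,\dots,s_k]$ and $\Omega=T+\varepsilon\Sigma\Sigma^\top$. Absorbing the Gaussian parts of the signals into the noise gives
$$f(w):=\psi(w)-\tfrac12\log\det(2\pi\Omega)=-\log\mathsf E\big[e^{-|z|^2/2}\,\big|\,S_k\big],$$
where $z=\Omega^{-1/2}(w-\sum_iU_i^\circ s_i)$. The vector $\Omega^{1/2}\nabla f$ is the mean of $z$ under the measure tilted by $e^{-|z|^2/2}$. Under that measure $e^{|z|^2/2}$ has mean $e^f$. Jensen's inequality yields $|\Omega^{1/2}\nabla f|^2\le2f$, a bound familiar from [26].

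Thus $\sqrt{2f}$ is 1-Lipschitz in $\Omega^{-1/2}w$. Moreover,
$$\|\Omega^{-1/2}\Sigma\|_{\rm op}\le\varepsilon^{-1/2},\qquad \|\Omega^{-1/2}(T^{1/2}+\delta AT^{-1/2})\|_{\rm op}\le2 .$$
So $r_A=\sqrt{2f(W_A)}$ is an $O(1)$-Lipschitz function of $(U_1,\dots,U_k,N)$. The same norm bounds, with $2f(w)\le\mathsf E[|z|^2|S_k]$, give $\mathsf E[r_A^2|S_k]=O(L)$. The sub-Gaussian maximal inequality gives
$$\mathsf E\max_{A\in\mathcal A_0}\big(r_A-\mathsf E[r_A|S_k]\big)^2=O(1+\log|\mathcal A_0|)=o(L).$$
Since $f(W_A)=r_A^2/2$, the claim for the first quantity follows by the Cauchy–Schwarz inequality. The same argument applied to $|A^{1/2}\xi|$ handles the third.

For the second quantity, adding a user increases the entropy, for any state, by an amount in $[0,\frac12\log(1+B^2+\varepsilon)]$. Hence $h_A$ has bounded differences in the independent pairs $(s_i,\tau_i)$. McDiarmid's inequality bounds the expected maximum by $O(\sqrt{L(1+\log|\mathcal A_0|)})=o(L)$.

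*Step 3: comparison.* By (8), $\operatorname{tr}AJ=\langle Q_A\rangle$, where
$$Q_A=m^\top A\xi-(\xi^\top A\xi-\operatorname{tr}AT^{-1}).$$
By (9),
$$\delta\,m^\top A\xi\ge\psi(W_A)-\psi(W)-\delta^2|\xi|^2/2.$$
Cross-entropy dominates entropy, so $\mathsf E[\psi(W_A)|S_k]\ge h_A$, with equality for $A=0$. Also, (10) and the monotonicity of $\bar J_k$ give
$$\mathsf Eh_A-\mathsf Eh_0\ge H_k(T+2\delta A)-H_k(T)\ge\delta\operatorname{tr}A\bar J'.$$
Combining these inequalities with Step 2 and $\mathsf E|\xi|^2\le L$, we get
$$\mathsf E\max_{A\in\mathcal A_0}(\operatorname{tr}A\bar J'-Q_A)\le\delta L/2+o(L).$$
By Jensen's inequality the same bound holds with $\langle Q_A\rangle$ in place of $Q_A$. Step 1 completes the proof. ∎

**Proposition 1.** *For smooth signals and fixed $\delta\in(0,1)$, uniformly over $k\le\bar\beta L$ and all $T\succeq I$,*
$$\Delta_k(T)\ge\frac1L\operatorname{tr}\Phi\big(\bar J_k(T+3\delta I)\big)-\lambda\delta-o(1).$$

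*Proof.* By (11), for large $L$ there is $x\in[0,\delta]$ with $(k,T+xI)$ typical. Data processing gives $\Delta_k(T)\ge\Delta_k(T+xI)$. Apply (13) and Lemma 4 at that pair, and then the monotonicity of $\bar J_k$:
$$\Delta_k(T)\ge\mathsf E\Phi\big(s^\top\bar J_k(T+3\delta I)s\big)-\lambda\delta-o(1).$$
For $A\succeq0$ and $|s|=1$, concavity gives $\Phi(s^\top As)\ge s^\top\Phi(A)s$. Now average using (1). ∎

### C. Spectral Efficiency under Joint Decoding

*1) Upper bound.* Let $\eta$ minimize (4), and put $v=2\Phi'(\eta)$. Concavity and (5) give
$$\Phi(j)-\frac{vj}2\le\Phi(\eta)-\frac{v\eta}2,\qquad \frac12\log(1+v\beta)+\beta\Big(\Phi(\eta)-\frac{v\eta}2\Big)=\mathsf C_{\rm joint}(\beta). \tag{16}$$

Fix $\delta>0$. Let $\tilde H_k(t)$ and $\tilde j_k(t)$ be the averages of $H_k((t+x)I)$ and $j_k(t+x)$ over $x\in[0,\delta]$. For $t\ge1$ we have $\tilde H_k'=L\tilde j_k/2$, and $\tilde j_k$ is $1/\delta$-Lipschitz. By (11), (13) and Jensen's inequality,
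$$\tilde H_{k+1}(t)-\tilde H_k(t)\le\Phi(\tilde j_k(t))+o(1).$$
We add users while reducing the noise along $t_k=1+v(K-k)/L$. With $j=\tilde j_k(t_{k+1})$,
$$\tilde H_{k+1}(t_{k+1})-\tilde H_k(t_k)\le\Phi(j)-vj/2+o(1)\le\Phi(\eta)-v\eta/2+o(1).$$
Sum over $k<K$, and use $H_K(I)\le\tilde H_K(1)$ and $\tilde H_0(t_0)\le\frac L2\log(t_0+\delta)$. Letting $\delta\to0$ in the resulting bound gives $\limsup H_K(I)/L\le\mathsf C_{\rm joint}(\beta)$, by (16).

*2) Lower bound for smooth signals.* Define
$$F(b,t)=\min_{j>0}\Big\{b\Phi(j)+\tfrac12(tj-1-\log j)\Big\}.$$
Then $F(0,t)=\frac12\log t$ and $F(\beta,1)=\mathsf C_{\rm joint}(\beta)$. For $t\ge1$ the minimizers lie in $(0,1]$, and for almost every $t$ the minimizer equals $2\partial_tF$. Using it as a trial value at the load $b+1/L$ gives
$$0\le F(b+1/L,t)-F(b,t)\le\Phi\big(2\partial_tF(b,t)\big)/L.$$

Fix $\gamma>0$. Let $F_k(t)$ be the average of $F(k/L,t+x)$ over $x\in[0,\gamma]$, and let $q_k=2F_k'$. On $[1,\infty)$ the function $q_k$ takes values in $[0,1]$ and is $1/\gamma$-Lipschitz. Jensen's inequality gives
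$$0\le F_{k+1}-F_k\le\Phi(q_k)/L. \tag{17}$$

Put
$$E_k(T)=H_k(T)-\operatorname{tr}F_k(T),\qquad e_k=\inf_{T\succeq I}E_k(T).$$
We have $e_0\ge-\gamma L/2$ and $|E_{k+1}-E_k|\le\Phi(1)$. Choose $T\succeq I$ with $E_{k+1}(T)\le e_{k+1}+1/L$. Then $E_k(T)\le e_k+2\Phi(1)+1$.

Fix $\delta\in(0,1)$, and put $\bar J'=\bar J_k(T+3\delta I)$ and $y=\sqrt\delta$. Let $P$ project onto the positive eigenspace of $q_k(T)-\bar J'$. By (10) and monotonicity,
$$H_k(T+yP)\le H_k(T+3\delta I+yP)\le H_k(T)+\tfrac32\delta L+\tfrac y2\operatorname{tr}P\bar J'.$$
A Lipschitz function, applied to symmetric matrices, keeps its Lipschitz constant in the Frobenius norm. Therefore
$$\operatorname{tr}F_k(T+yP)-\operatorname{tr}F_k(T)=\frac12\int_0^y\operatorname{tr}Pq_k(T+xP)\,dx\ge\frac y2\operatorname{tr}Pq_k(T)-\frac{y^2L}{4\gamma}.$$
Since $E_k(T+yP)\ge E_k(T)-O(1)$, the last two displays imply
$$\frac1L\operatorname{tr}\big(q_k(T)-\bar J'\big)_+\le\Big(3+\frac1{2\gamma}\Big)\sqrt\delta+o(1).$$

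Now $q_k(T)\preceq\bar J'+(q_k(T)-\bar J')_+$. Monotonicity of eigenvalues and the slope bound on $\Phi$ give
$$\operatorname{tr}\Phi(q_k(T))\le\operatorname{tr}\Phi(\bar J')+\lambda\operatorname{tr}\big(q_k(T)-\bar J'\big)_+ .$$
By (17) and Proposition 1,
$$e_{k+1}-e_k\ge\Delta_k(T)-\frac1L\operatorname{tr}\Phi(q_k(T))-\frac1L\ge-\lambda\Big(4+\frac1{2\gamma}\Big)\sqrt\delta-o(1).$$
Sum over $k<K$, and use $H_K(I)\ge LF(K/L,1)+e_K$. Letting $L\to\infty$, then $\delta\to0$, then $\gamma\to0$, we obtain $\liminf H_K(I)/L\ge\mathsf C_{\rm joint}(\beta)$.

*3) General signals.* Truncate $U$, center it given $\tau$, and add a small independent Gaussian. This produces a smooth signal $U'$ for which $d^2=\mathsf E(U-U')^2$ is arbitrarily small. The corresponding outputs satisfy $\mathsf E|W-W'|^2=Kd^2$. As in the entropy continuity bounds of [27], inequality (9) and $\mathsf E|m|^2\le L$ give
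$$h(W'|S_K)\le\mathsf E\psi(W')\le h(W|S_K)+\sqrt{LK}\,d+Kd^2/2.$$
The same holds with $W$ and $W'$ exchanged. The scalar case with noise variance $1/j$ shows that $\Phi$ changes by at most $d+d^2/2$ on $[0,1]$. Letting $d\to0$ proves (6).

### D. Decoupling

Assume that $\eta$ is the unique minimizer, and regard user $K$ as the new user. By (11), choose $t_L\in[1,1+4\kappa^{1/20}]$ with $(K-1,t_LI)$ typical.

Rescaling the signals in (6) shows that $H_k(tI)/L\to F(b,t)$ whenever $k/L\to b>0$ and $t>0$ is fixed. By (10), also $H_k(t_LI)/L\to F(b,1)$. Uniqueness of the minimizer gives $\partial_bF=\Phi(\eta)$ and $2\partial_tF=\eta$ at $(\beta,1)$. Since $H_k(tI)$ is concave in $k$ and in $t$ separately, its increments and derivatives lie between difference quotients. Hence
$$\Delta_{K-1}(I)\to\Phi(\eta),\qquad \Delta_{K-1}(t_LI)\to\Phi(\eta),\qquad j_{K-1}(t_L)\to\eta. \tag{18}$$
The first limit is the assertion about $I(X_K;Y|S)$.

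Work now at the pair $(K-1,t_LI)$. By Lemma 3 and (18), every subsequential limit of $G$ satisfies $\mathsf EG_\infty=\eta$ and $\mathsf E\Phi(G_\infty)=\Phi(\eta)$. Strict concavity forces $G\to\eta$ in probability.

Put $\Lambda_y^*=e^{yV-\eta y^2/2}$. Lemma 2 and (12) give $\mathsf E|\Lambda_y-\Lambda_y^*|\to0$, so $\mathsf E[e^{yV}|S]\to e^{\eta y^2/2}$ in probability for each $y$. The conditional law of $V$ given $S$ therefore converges in probability to $\mathcal N(0,\eta)$. Given $S$, the variable $V$ is independent of $X_K$. Thus
$$Z=\sqrt{\mathsf{snr}_K}\,X_K+V/\eta$$
is asymptotically the output of (3), conditionally on $S$.

It remains to compare posteriors. Realize $Y'=W+Us$ as $Y$ plus independent Gaussian noise of variance $t_L-1$. Write $y=\sqrt{\mathsf{snr}_K}(x-X_K)$. The posterior of $X_K$ given $(Y',S)$ is proportional to $\Lambda_yP_X(dx)$. Completing the square shows that the posterior of (3) at the point $Z$ is proportional to $\Lambda_y^*P_X(dx)$.

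The two weights agree asymptotically on $|x|\le r$, by Lemma 2. On $|x|>r$, the first has expected mass $\mathsf P(|X|>r)$, and the second has mass at most $e^{V^2/(2\eta)}\mathsf P(|X|>r)$. The total masses are bounded away from zero in probability. Hence the total variation distance between these posteriors tends to zero in probability.

The expected divergence of the posterior given $(Y,S)$ from the posterior given $(Y',S)$ equals $\Delta_{K-1}(I)-\Delta_{K-1}(t_LI)$. It vanishes by (18). By Pinsker's inequality, the actual posterior also approaches the scalar posterior at $Z$ in total variation. Both have second moments bounded in probability, so their means differ by $o(1)$ in probability. The scalar posterior and its mean are continuous in $Z$, and decoupling follows.

Finally, since $X_K$ is independent of $S$,
$$I(X_K;\hat X_K,\mathsf{snr}_K)\le I(X_K;\hat X_K|S)\le I(X_K;Y|S).$$
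For $\mathsf{snr}>0$ the scalar posterior mean is strictly increasing in $Z$ [1, Proposition 1]. By lower semicontinuity of mutual information under weak convergence, the left side has limit inferior at least $\Phi(\eta)$. The right side converges to $\Phi(\eta)$. This completes the proof of Theorem 1. ∎

## V. Proofs of the Converses

Both converses use the fluctuation of the total interference at a new user. Put
$$g_i=s\cdot s_i,\qquad Q=\sum_{i\le k}(g_i^2-1/L).$$
Given $s$, the summands are independent, centered and bounded by one, with variance at most $1/L$. Hence
$$\mathsf EQ^2=\frac kL\Big(\kappa-\frac1L\Big),\qquad \mathsf EQ^4\le\frac kL+3\Big(\frac kL\Big)^2. \tag{19}$$

### A. Gaussian Inputs

*Proof of Theorem 2.* Here $\Phi(j)=\frac12\log(1+aj)$. At noise covariance $tI$ with $t\ge1$, the matrix $J$ is the resolvent $R_k=(tI+a\sum_{i\le k}s_is_i^\top)^{-1}$. The determinant lemma gives $\Delta_k(tI)=\mathsf E\Phi(G)$, where $G=s^\top R_ks\in[0,1]$. Bounding $\Phi''$ on $[0,1]$,
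$$\Delta_k(tI)\le\Phi(j_k(t))-\frac{a^2}{4(1+a)^2}\operatorname{Var}G. \tag{20}$$

Suppose $k\ge1$ and $t+a(k-1)/L\le1+a\beta$. Put $z=s^\top R_{k-1}s_k$, so that $\mathsf Ez^2\le1/L$ and
$$G=s^\top R_{k-1}s-\frac{az^2}{1+a\,s_k^\top R_{k-1}s_k}.$$
The first term is uncorrelated with $g_k^2-1/L$. By exchangeability,
$$-\mathsf E[GQ]\ge k\Big(\frac a{1+a}\,\mathsf E[z^2g_k^2]-\frac a{L^2}\Big). \tag{21}$$

For every $A\succeq0$,
$$\mathsf E\big[(s^\top As')(s\cdot s')^3\big]=\big\|\mathsf E[(A^{1/2}s)\otimes s\otimes s\otimes s]\big\|^2\ge0.$$
Operator convexity of the inverse gives $\mathsf ER_{k-1}\succeq I/(1+a\beta)$. Taking $A$ to be the difference of these two matrices, we find $\mathsf E[zg_k^3]\ge\kappa/(L(1+a\beta))$. By the Cauchy–Schwarz inequality,
$$\mathsf E[z^2g_k^2]\ge\frac{(\mathsf E[zg_k^3])^2}{\mathsf Eg_k^4}\ge\frac{\kappa}{L(1+a\beta)^2}.$$
Put $c=a/((1+a)(1+a\beta)^2)$. Then (21) gives $-\mathsf E[GQ]\ge(k/L)(c\kappa-a/L)$. Since $\mathsf EQ=0$ and $\mathsf EQ^2\le k\kappa/L$,
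$$\operatorname{Var}G\ge\frac k{L\kappa}\Big(c\kappa-\frac aL\Big)_+^2\ge\frac kL\Big(c^2\kappa-\frac{2ac}L\Big). \tag{22}$$

Use again the path $t_k=1+v(K-k)/L$, with $v=2\Phi'(\eta)\le a$. The condition imposed on $t$ holds at $t=t_{k+1}$. Also $|j_k'|=\mathsf E\operatorname{tr}R_k^2/L\le1$. From (16), (20) and (22),
$$H_{k+1}(t_{k+1}I)-H_k(t_kI)\le\Phi(\eta)-\frac{v\eta}2-\frac{a^2c^2\kappa}{4(1+a)^2}\,\frac kL+O(1/L).$$
This also holds for $k=0$. Sum over $k<K$, divide by $L$, and apply (16). The deficit is at least $\beta^2a^2c^2\kappa/(8(1+a)^2)-O(1/L)$, as claimed. ∎

### B. Bounded Inputs

*Proof of Theorem 3.* Let $|X|\le B$, $k=K-1$, $s=s_K$ and $\zeta=\sum_{i<K}g_iX_i$. Write $\mathcal M(S)=\mathsf E[(X_K-\hat X_K)^2|S]$. We first show that, uniformly in $L$,
$$\mathsf E\Big|\frac{\mathcal M(S)-\mathsf{mmse}(a)}{a^2}-\sum_{i<K}g_i^2\Big|\le\epsilon(a),\qquad\text{where }\epsilon(a)\to0\text{ as }a\to0. \tag{23}$$

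If the other symbols are revealed, a sufficient statistic for $X_K$ is
$$Z=s\cdot Y-\sqrt a\,\zeta=\sqrt a\,X_K+s\cdot N.$$
Its posterior mean $f(z)=\mathsf E[X_K|Z=z]$ satisfies $f'(z)=\sqrt a\operatorname{Var}(X_K|Z=z)$. Let $(\zeta',Z')$ be a conditionally independent copy of $(\zeta,Z)$ given $(Y,S)$. The conditional variance formula gives
$$\mathcal M(S)-\mathsf{mmse}(a)=\tfrac12\mathsf E\big[(f(Z)-f(Z'))^2\,\big|\,S\big]=\tfrac{a^2}2\,\mathsf E\big[\omega^2(\zeta-\zeta')^2\,\big|\,S\big].$$
Here $\omega\in[0,B^2]$ is the average of $\operatorname{Var}(X_K|Z=z)$ over $z$ between $Z$ and $Z'$.

As $a\to0$, this variance tends to one locally uniformly in $z$. Both $Z$ and $Z'$ have the law of $\sqrt aX+N_0$. Hence $\omega\to1$ in probability, uniformly in $L$. Also $\mathsf E\zeta^4\le3B^4\,\mathsf E(\sum_ig_i^2)^2$ is bounded. We may therefore replace $\omega$ by one at a cost $o(a^2)$ in mean. After division by $a^2$, what remains is
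$$\tfrac12\mathsf E[(\zeta-\zeta')^2|S]=\sum_{i<K}g_i^2-\mathsf E\big[(\mathsf E[\zeta|Y,S])^2\,\big|\,S\big].$$

To bound the last term, let $W=Y-\sqrt aX_Ks$, $\Sigma=[s_1,\dots,s_{K-1}]$, $x=(X_i)_{i<K}$ and $\hat x=\mathsf E[x|W,S_{K-1}]$. Revealing the other symbols shows that $\mathsf E|\hat x|^2\le K(1-\mathsf{mmse}(a))$. Data processing, isotropy and the Cauchy–Schwarz inequality give
$$\mathsf E(\mathsf E[\zeta|Y,S])^2\le\frac{\mathsf E|\Sigma\hat x|^2}L=\frac{\mathsf E[\hat x^\top\Sigma^\top\Sigma x]}L\le\frac{\sqrt{K(1-\mathsf{mmse}(a))\,(K+K^2/L)}}L .$$
This tends to zero with $a$, uniformly in $L$, which proves (23).

Suppose the system decouples at SNR $a$. Since the input is bounded, $\mathcal M(S)$ then converges in mean to a constant. By (23), $\limsup_L\mathsf E|Q|\le2\epsilon(a)$.

On the other hand, Hölder's inequality gives $\mathsf E|Q|\ge(\mathsf EQ^2)^{3/2}/(\mathsf EQ^4)^{1/2}$. By (19) and $\limsup\kappa_L>0$, the number $\limsup_L\mathsf E|Q|$ is positive, and it does not depend on $a$. Decoupling is therefore impossible for all sufficiently small $a$. ∎

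## VI. Conclusion

For independently drawn isotropic unit-norm signatures on the real-valued channel, the Guo–Verdú description of optimal detection and decoding holds for all inputs exactly when $L\,\mathsf E(s\cdot s')^4\to0$, with decoupling understood away from phase transitions. The condition involves only two users and can be checked from the correlation distribution of a code.

A signature pool of any superlinear size can meet the condition, whereas no pool of linear size can. When it fails, equal-power Gaussian inputs lose spectral efficiency at every load and SNR, and every bounded constellation fails to decouple at low common SNR. The argument uses the true posterior throughout and does not address mismatched detectors.
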